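# CROSS-RATIO AVERAGING: A SHORT PROOF OF THE ERROR BOUND FOR HARD PREFERENCE CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hard Preference Calibration (HPC) adds a pairwise hinge loss to on-policy distillation. Its main theorem states that every interior stationary student errs less often than its teacher, by an amount given by an explicit certificate. We give a simpler proof, under the same assumptions and with the same certificate. Pair a correct trajectory drawn from the teacher with an incorrect one drawn from the student. The mean likelihood cross-ratio of this pair is exactly the factor by which the odds of success change. The bound then follows from one chain with two elementary inequalities.

## 1 INTRODUCTION

On-policy distillation (OPD) fits a student to a teacher on the student's own samples, commonly by minimising reverse KL divergence (Agarwal et al., 2024). An unrestricted minimiser is the teacher itself, errors included. Anonymous (2026), called the *HPC paper* below, adds a loss that ranks correct trajectories above incorrect ones. Its Theorem 1 shows that at every interior stationary point the odds of success are at least $e^\kappa$ times the teacher's, for an explicit $\kappa>0$.

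The objective need not be smooth or convex, and its stationary points are given only implicitly. The original proof therefore analyses how the student redistributes probability inside each verifier class. It writes each class as an exponential tilt of the teacher, computes the normalisers, and decomposes the change in log-odds using two KL divergences.

We show that this analysis can be skipped. Stationarity determines the cross-ratio of every correct–incorrect pair, and a suitable average of these cross-ratios is already the quantity to be bounded. The contributions are as follows.

- We prove the full theorem by averaging one pairwise identity. A single chain, Eq. (8), replaces Eqs. (26)–(38) of the HPC paper, and no result of that paper is assumed.
- We note that the same chain covers approximately stationary points, and that the bound is attained for every value of the mixing coefficient.

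## 2 RELATED WORK

**Success odds under KL regularisation.** The closest work is Appendix B.2 of the HPC paper, the only earlier proof of the theorem that we know. The statement, the certificate, the use of Cauchy–Schwarz to reach it, the argument for $\kappa>0$, and the Pass@k consequence are due to its authors. For binary rewards, Mroueh (2025) studies success amplification through closed-form policies, and Qu et al. (2026, Proposition A.7) give an exact odds update. The tilt there is constant on each class, whereas in HPC it varies with the trajectory and depends on the unknown student. Song et al. (2026) study reverse KL with a soft pairwise loss, for which the teacher remains the only interior stationary point.

**Pairwise comparison and exponential averaging.** The tools below are classical. Cancelling a normaliser by comparing two responses is familiar from DPO (Rafailov et al., 2023). Summing cross-multiplied likelihoods over pairs is a standard way to derive stochastic dominance from the likelihood ratio order (see Shaked & Shanthikumar, 2007, for these orders). Writing a ratio of normalisers as an exponential average is free energy perturbation (Zwanzig, 1954), and applying Jensen's inequality to it gives the Gibbs–Bogoliubov bound. Our contribution is to apply this averaging to mixed teacher–student pairs, which treats both verifier classes at once.

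## 3 METHOD

### 3.1 Preliminaries

**Setup.** Fix a prompt. The verifier splits its complete trajectories into a correct class $\mathcal P$ and an incorrect class $\mathcal N$. Throughout, $j$ ranges over $\mathcal P$, $n$ over $\mathcal N$, and $y$ over both. Trajectory $y$ has length $L_y>0$, teacher probability $t_y$, and student probability $p_y$. The success and error probabilities are

$$
\alpha=\sum_j p_j,\qquad \beta=\sum_n p_n=1-\alpha,\qquad \alpha_T=\sum_j t_j,\qquad \beta_T=\sum_n t_n=1-\alpha_T .
$$

**HPC objective.** Given a margin $m>0$ and fixed pair weights $a_{jn}\ge0$, let

$$
\begin{gathered}
F_\lambda(p)=\sum_y p_y\log\frac{p_y}{t_y}+\lambda H(p),\\
H(p)=\sum_{j,n}a_{jn}\,[m-\Delta_{jn}(p)]_+,\qquad
\Delta_{jn}(p)=\frac{\log p_j}{L_j}-\frac{\log p_n}{L_n}.
\end{gathered}\tag{1}
$$

HPC obtains the weights from a gate on teacher scores, but only their nonnegativity matters here. OPD is the case $\lambda=0$, with solution $p=t$ and error $\beta_T$.

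**Correction certificate.** *Hinge multipliers* at $p$ are numbers $\xi_{jn}\in[0,1]$ that equal $1$ when $\Delta_{jn}(p)<m$ and $0$ when $\Delta_{jn}(p)>m$. Given such multipliers, put

$$
c_j=\frac{\lambda}{L_j}\sum_n a_{jn}\xi_{jn},\qquad c_n=\frac{\lambda}{L_n}\sum_j a_{jn}\xi_{jn},\tag{2}
$$

$$
\kappa=\Bigg(\sum_j\sqrt{\frac{t_jc_j}{\alpha_T}}+\sqrt{\sum_n c_n}\Bigg)^{2}.\tag{3}
$$

This is exactly the certificate $\lambda(\sqrt d+\sqrt b)^2$ in Eq. (25) of the HPC paper: the two terms in parentheses are its $\sqrt{\lambda d}$ and $\sqrt{\lambda b}$.

### 3.2 Cross-Ratio Averaging

The *cross-ratio* of a pair $(j,n)$ is $p_jt_n/(t_jp_n)$. It measures how much more the student favours $j$ over $n$ than the teacher does. We weight each pair in proportion to the denominator $t_jp_n$. The denominators then cancel, and the numerators sum to $\alpha\beta_T$:

$$
\mu_{jn}=\frac{t_j}{\alpha_T}\cdot\frac{p_n}{\beta},\qquad
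\sum_{j,n}\mu_{jn}\,\frac{p_jt_n}{t_jp_n}=\frac{\alpha\beta_T}{\alpha_T\beta}.\tag{4}
$$

The right side is the student's odds of success divided by the teacher's. The weights $\mu_{jn}$ form a probability distribution with marginals $t_j/\alpha_T$ and $p_n/\beta$.

### 3.3 Proof Complexity

Table 1 compares the two routes from stationarity to the bound.

*Table 1: Steps used by each proof.*

| | HPC paper | This proof |
|---|---|---|
| Form of stationarity | Two tilts with a Lagrange multiplier | One pair identity |
| Auxiliary distributions | Four | One |
| Normalisers of tilted distributions | Two | None |
| KL identities | Two | None |
| Inequalities applied | KL nonnegativity twice, Cauchy–Schwarz twice | Jensen once, Cauchy–Schwarz once |
| Numbered equations deriving the log-odds bound | Thirteen, (26)–(38) | Two, (4) and (8) |

The routes are related. The distribution $\mu$ is the product of two of the original four conditional distributions, and the original two KL terms add up to the slack in our Jensen step. The theorem does not require that slack to be computed.

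### 3.4 Theoretical Analysis

**Theorem 1 (Generation error bound; Anonymous, 2026).** *Let $\lambda>0$ and assume (A1)–(A3) of Appendix A.1, so that $p$ is an interior stationary point of $F_\lambda$ and $H(t)>0$. For every choice of hinge multipliers witnessing stationarity, the certificate (3) satisfies $\kappa>0$, and*

$$
\beta\;\le\;U:=\frac{\beta_T}{\beta_T+(1-\beta_T)e^{\kappa}}\;<\;\beta_T.\tag{5}
$$

**Remark.** As in the original, lengths may differ, pairs may lie exactly on the margin, and $p$ need not be a minimiser. Stationarity refers to trajectory probabilities rather than network parameters. Appendix A.2 gives the proof, and Appendix A.3 recovers the Pass@k guarantee.

## 4 CASE STUDY

Both inequalities in the proof can be tight at once. Fix $\lambda>0$ and take one correct trajectory $j$ and one incorrect trajectory $n$, each of length one, with $t_n/t_j=e^{4\lambda}$. The teacher misranks the only pair, so the HPC gate gives $a_{jn}=1$, and $H(t)>0$.

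At $p_j=p_n=\tfrac12$ the hinge is active. Hence $c_j=c_n=\lambda$ and $\kappa=4\lambda$. The stationarity condition (7) holds, with both sides equal to $4\lambda$. Since $\beta_T=\alpha_Te^{\kappa}$, we get $U=\tfrac12=\beta$. Thus $\kappa$ cannot be replaced in Theorem 1 by $C\kappa$ for any constant $C>1$.

## 5 CONCLUSION

The HPC error bound follows by averaging the pairwise stationarity condition over the teacher's correct trajectories and the student's incorrect ones. Jensen's inequality bounds this average from above by the gain in log-odds, and Cauchy–Schwarz bounds it from below by the certificate.

## A THEORETICAL DETAILS

### A.1 Setting and Assumptions

We use the notation of Section 3.1 and the three assumptions of the HPC paper.

**(A1) Finite support.** The classes $\mathcal P$ and $\mathcal N$ are finite and nonempty, every $t_y$ is positive, and $\sum_y t_y=1$.

**(A2) Interior stationarity.** Every $p_y$ is positive, $\sum_y p_y=1$, and $p$ is Clarke stationary for $F_\lambda$ on the simplex. That is, some vector in the generalised gradient $\partial F_\lambda(p)$ has all coordinates equal.

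**(A3) Margin deficit.** $H(t)>0$.

**Discussion of the assumptions.** The generalised gradient of a finite sum of locally Lipschitz functions lies in the sum of their generalised gradients. That of a maximum of finitely many $C^1$ functions is the convex hull of the active gradients (Clarke, 1990, Section 2.3). Differentiating (1) therefore shows that each $g\in\partial F_\lambda(p)$ has the form

$$
g_j=1+\log\frac{p_j}{t_j}-\frac{c_j}{p_j},\qquad g_n=1+\log\frac{p_n}{t_n}+\frac{c_n}{p_n}\tag{6}
$$

for some hinge multipliers. The multipliers *witness stationarity* if these coordinates are all equal. By (A2), a witness exists.

### A.2 Proof of Theorem 1

*Proof.* Fix any witness. By (6), the equation $g_j=g_n$ reads

$$
\log\frac{p_jt_n}{t_jp_n}=\frac{c_j}{p_j}+\frac{c_n}{p_n}\qquad\text{for all }(j,n)\in\mathcal P\times\mathcal N.\tag{7}
$$

**The error bound.** Average over pairs with the probability weights $\mu_{jn}=t_jp_n/(\alpha_T\beta)$:

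$$
\begin{aligned}
\log\frac{\alpha\beta_T}{\alpha_T\beta}
&=\log\sum_{j,n}\mu_{jn}\frac{p_jt_n}{t_jp_n}
\;\ge\;\sum_{j,n}\mu_{jn}\Big(\frac{c_j}{p_j}+\frac{c_n}{p_n}\Big)\\
&=\sum_j\frac{t_jc_j/\alpha_T}{p_j}+\frac{\sum_n c_n}{\beta}
\;\ge\;\kappa .
\end{aligned}\tag{8}
$$

The first inequality is concavity of the logarithm, followed by (7). The second is Cauchy–Schwarz in the form $\sum_i x_i/q_i\ge(\sum_i\sqrt{x_i})^2$, valid for $x_i\ge0$ and positive $q_i$ summing to one. It applies because $\sum_jp_j+\beta=1$. Exponentiating (8) gives $(1-\beta)\beta_T\ge e^\kappa(1-\beta_T)\beta$, which is $\beta\le U$.

**Strictness.** Suppose $\kappa=0$. Then every $c_y$ vanishes by (3), so (7) makes $p_y/t_y$ constant, and $p=t$. By (A3), some pair has $a_{jn}>0$ and $\Delta_{jn}(p)<m$. For that pair $\xi_{jn}=1$, so $c_j>0$, a contradiction. Hence $\kappa>0$. As $0<\beta_T<1$, the denominator in (5) exceeds one and $U<\beta_T$. ∎

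**Remark.** Suppose an interior $p$ and its multipliers satisfy only $g_n-g_j\le\varepsilon$ for all pairs. Then the left side of (7) is at least the right side minus $\varepsilon$. The same chain gives $\beta\le\beta_T/(\beta_T+\alpha_Te^{\kappa-\varepsilon})$, which improves on the teacher whenever $\varepsilon<\kappa$.

### A.3 Pass@k Improvement over OPD

The probability that $k$ independent samples from $p$ include a correct one is $\operatorname{Pass@}k(p)=1-\beta^k$.

**Theorem 2 (Pass@k gain; Anonymous, 2026).** *With the hypotheses of Theorem 1, each integer $k\ge1$ satisfies*

$$
\operatorname{Pass@}k(p)-\operatorname{Pass@}k(t)\;\ge\;\beta_T^k-U^k\;\ge\;kU^{k-1}(\beta_T-U)\;>\;0 .
$$

*Proof.* The left side equals $\beta_T^k-\beta^k$. Theorem 1 gives $0<\beta\le U<\beta_T$, and hence the first and last inequalities. The middle one is the tangent-line bound at $U$ for the convex function $x\mapsto x^k$ on $(0,1)$. ∎
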